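# Tight bounds on the number of temperatures needed to track regularized optimal transport

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

# 1 Reading guide

The $\epsilon$-scaling method solves entropic optimal transport at a decreasing sequence of temperatures and starts each problem from the previous solution. This report determines how many temperatures are needed, in the worst case, if the solution may change only a little between consecutive ones. In the parameter ranges given in Section 2, the answer is tight up to constants for relative accuracy, and up to logarithmic factors in the dimension for additive accuracy.

Our starting point is the report of Ortiz de Haro [11]. It asks how the sequence should be designed, and it makes two conjectures about the entries of the solution. We also disprove both conjectures.

The material is arranged as follows:

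- Section 2 defines the problem and lists the results.
- Section 3 reviews earlier work and proves two tools.
- Section 4 proves the upper and lower bounds, which are collected in Theorem 4.7.
- Section 5 gives the counterexamples to the conjectures.
- Section 6 discusses what remains open.

# 2 Introduction

An *instance of size $n$* consists of positive probability vectors $r,c$, each of dimension at most $n$, and a cost matrix $C$ with entries in $[0,1]$. A *plan* is a nonnegative matrix with marginals $r,c$, and $\mathcal U(r,c)$ is the set of plans. With $H(P)=-\sum P_{ij}\log P_{ij}$, the *regularization path* is

$$P(t)=\underset{P\in\mathcal U(r,c)}{\arg\min}\ t\langle C,P\rangle-H(P),\qquad t\ge0. \tag{2.1}$$

The temperature is $1/t$. The path starts at $rc^T$ and converges to an optimal plan $P(\infty)$ [5]. The entropies of two plans differ by at most $\log n$, so stopping at $T=(\log n)/\epsilon$ gives an $\epsilon$-optimal plan.

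A *schedule* is a sequence $0=t_0<\dots<t_N=T$, and its *stages* are the intervals $[t_{k-1},t_k]$. We consider two requirements, each imposed on all $s,t$ in a common stage:

$$\text{relative:}\qquad \max\{P_{ij}(t),\delta\}\le2\max\{P_{ij}(s),\delta\}\quad\text{for all }i,j, \tag{2.2}$$

$$\text{additive:}\qquad \|P(t)-P(s)\|_1\le\delta. \tag{2.3}$$

All matrix norms are entrywise. Let $N_{\rm rel}$ and $N_{\rm add}$ be the least numbers of stages that suffice for every instance of size $n$. The schedule may depend on the instance in any way. Let $\mathcal L$ be the supremum of the length $\int_0^T\|\dot P\|_1\,dt$ over these instances. Put

$$K=\min\{\log T,\ n^2\}. \tag{2.4}$$

We prove the following for sufficiently large $n$ and $T$, including $T=\infty$.

- **Relative accuracy.** If $\delta\le n^{-30}$ and $T\ge(n\log(1/\delta))^2$, then
$$N_{\rm rel}=\Theta\big(nK\log(1/\delta)\big).$$
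While $\log T\le n^2$, one fixed geometric schedule attains this bound. Reaching zero temperature takes $\Theta(n^3\log(1/\delta))$ stages.
- **Additive accuracy.** Up to a factor $O(\log n)$, the length $\mathcal L$ is $\sqrt K$. For $\delta$ below an absolute constant, $N_{\rm add}$ is $\min\{\sqrt K/\delta,\ 1/\delta^2\}$ up to the same factor. The lower bounds hold with uniform marginals. In particular, the whole path has worst-case length $\widetilde\Theta(n)$.

We also prove two results about single entries, for infinitely many $n$ and uniform marginals.

- An entry can fall below $2^{-n/1000}$ and later rise above $n^{-2}$.
- An entry can have $2^{\Omega(n)}$ local maxima, even for points in the plane with squared Euclidean cost.

The lower bounds concern methods that stay close to the path. They do not bound the running time of methods that leave it.

# 3 The regularization path

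## 3.1 Previous work

The report [11] derives an $\widetilde O(n^2/\epsilon^3)$ bound for a proximal Sinkhorn method under two unproved assumptions. One of them, Assumption 4.12, says that an entry which falls below a threshold of order $\epsilon^2/n^2$ stays below it. To support this, Section 4.7 of [11] conjectures that each entry is monotone or rises once and then falls, and proves the analogous statement on the simplex. The floor $\delta$ in (2.2) is borrowed from the proof of Lemma 4.11 there.

On the simplex, the entry with the $k$-th smallest cost never exceeds $1/k$. The result of [11] therefore gives length $O(\log n)$ in that setting, against $\widetilde\Theta(n)$ for transport.

The closest upper bound is the stability theorem of Schmitzer [12]. It controls the change of the dual variables between two temperatures in terms of the dimension and a common denominator of the masses. Our estimate (4.2) is of the same type, with the floor $\delta$ in place of any assumption on the masses.

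Sinkhorn iterations with changing temperature are analyzed in [3], [4], [10]. The tail of the path is described in [5], [15], with rates that depend on the instance, and [8] characterizes the path by a differential equation. These works do not determine the number of stages or the length.

Irregular paths are known in other settings. With quadratic regularization, the support need not shrink monotonically [6]. On infinite spaces, the entropic path need not converge [7].

We borrow three ideas from elsewhere:

- Charging stages to a bounded number of combinatorial events follows Vavasis and Ye [14].
- Square-root savings for adaptive cooling appear in [13].
- Min/max recursions are encoded in a logarithmic-barrier path in [1].

## 3.2 Plans on a graph

We view an entry $e=(i,j)$ as an edge between row $i$ and column $j$. A bipartite graph $G$ is *admissible* if it is connected and is the support of a plan. Adding edges preserves admissibility, since a little mass can be pushed around a cycle through each new edge.

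We use the classical scaling theorem (see [9]). For admissible $G$ and any matrix $Z$, exactly one plan has the form

$$P_{ij}=a_ib_je^{-Z_{ij}}\ \text{ on }G,\qquad P_{ij}=0\ \text{ elsewhere}. \tag{3.1}$$

It minimizes $\langle Z,P\rangle-H(P)$ among plans supported in $G$. The plan and the ratios $b_j/b_{j'}$ depend smoothly on $Z$. We call this plan $P^G[Z]$, or $P[Z]$ for the complete graph, so that $P(t)=P[tC]$.

We describe examples with unnormalized masses and divide by the total at the end. If the masses are integers, we may replace each node of mass $\mu$ by $\mu$ identical copies. This makes the marginals uniform. By (3.1), each entry is split evenly among its copies, so $\ell_1$ distances do not change.

The difference of two plans is a circulation. It is therefore a sum of at most $n^2$ weighted alternating cycles whose signs agree with those of the difference. Each cycle has at most $n$ positive entries and equally many negative ones.

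**Lemma 3.1.** *Let $Z\ge0$ vanish on the support of some plan $P^*$. Then*

$$P[Z]_e\le n^2e^{-Z_e/n}\quad\text{for every entry }e. \tag{3.2}$$

*If $G$ is admissible and $Z\ge\Lambda$ outside $G$, then*

$$\|P[Z]-P^G[Z]\|_1\le2n^5e^{-\Lambda/n}. \tag{3.3}$$

*Proof:* Write $P=P[Z]$. We may assume $Z_e>0$, so that $P^*_e=0$. Take a cycle of weight $w\le1$ through $e$ in the decomposition of $P-P^*$. Its positive entries satisfy $P_f\ge w$. Its negative entries lie in the support of $P^*$, where $Z=0$. The scaling factors cancel around the cycle, so

$$w^n\le\prod_{f\text{ positive}}P_f\le e^{-Z_e}\prod_{f\text{ negative}}P_f\le e^{-Z_e}.$$

Summing the weights of these cycles gives (3.2).

Now decompose $P-P^G[Z]$. On a cycle inside $G$, the alternating sum of $\log P-\log P^G[Z]$ would be positive because of the signs, and zero by (3.1). Hence every cycle meets the complement of $G$. The total weight is then at most the mass of $P$ outside $G$, which is at most $n^4e^{-\Lambda/n}$. Each cycle has at most $2n$ entries, and (3.3) follows. □

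Let $\bar C$ be the cost $C$ minus optimal dual potentials of the unregularized problem. Then $\bar C\ge0$, it vanishes on the support of an optimal plan, and $P(t)=P[t\bar C]$. Thus (3.2) applies along the path with $Z=t\bar C$.

## 3.3 Velocity of the path

Let $\mathcal S$ be the space of matrices of the form $u_i+v_j$. Let $M=M(t)$ be the projection onto the orthogonal complement of $\mathcal S$ for the inner product $\sum_eP_e(t)X_eY_e$. The following facts are standard.

**Lemma 3.2.** *We have $\frac d{dt}\log P=-MC=-M\bar C$, and*

$$P_eM_{ef}=P_fM_{fe},\qquad\sum_f|M_{ef}|\le2n,\qquad|M_{ef}|\le\min\{1,P_f/P_e\}. \tag{3.4}$$

*Proof:* By (3.1), $\frac d{dt}\log P+C\in\mathcal S$. The marginals are constant, so $\frac d{dt}\log P$ is orthogonal to $\mathcal S$. This gives the derivative. The first identity in (3.4) says that $M$ is self-adjoint.

A weighted least-squares fit is a convex combination of the exact fits on nonsingular square subsystems [2]. Here these subsystems are the spanning trees. For a tree, the residual of $X$ at $e$ is zero if $e$ is in the tree. Otherwise it is the alternating sum of $X$ around the cycle closed by $e$. Hence $|M_{ef}|\le1$ and $\sum_f|M_{ef}|\le2n$. Self-adjointness then gives $|M_{ef}|\le P_f/P_e$. □

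# 4 Tracking the path with a temperature schedule

## 4.1 Motivation and algorithm

The proximal method of [11] increases $t$ linearly, while implementations of $\epsilon$-scaling usually increase it geometrically. For (2.2) we use the following geometric schedule, which does not look at the data.

**Algorithm 1** Geometric schedule

**Input:** $n,\delta$ and a finite $T$. Set $t_0=0$ and $k=0$.
**while** $t_k<T$ **do**
  $t_{k+1}=\min\Big\{T,\ t_k+\dfrac{\max\{1,t_k\}}{5n\log(n/\delta)}\Big\}$, then increase $k$ by one
**end while**
**Output:** $t_0,\dots,t_k$

For very large $T$, and for (2.3), we instead cut the path into pieces of equal length or equal loss of entropy.

## 4.2 Analysis overview

The analysis has three components.

- Lemma 3.1 shows that each entry drives the path only for a limited time. This gives upper bounds that do not depend on $T$.
- For the relative lower bound, rows and columns act as OR and AND gates. A circuit with $O(n)$ nodes switches its output $\Omega(n^2)$ times. Each switch moves $\Omega(n)$ entries, one after another, by a power of $1/\delta$.
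- For the additive lower bound, we switch a weak flow on and off $\widetilde\Omega(n^2)$ times. The flow crosses a long chain, which magnifies its effect in $\ell_1$.

## 4.3 Relative accuracy: upper bound

**Lemma 4.1.** *Let $n,T\ge3$ and $\delta\le1$. Algorithm 1 satisfies (2.2) with $O(n\log(n/\delta)\log T)$ stages. Every instance also has a schedule with $O(n^3\log(n/\delta))$ stages that satisfies (2.2) on $[0,\infty]$.*

*Proof:* Let $\omega(t)$ be the largest value of $|(MC)_e|$ over the entries with $P_e(t)\ge\delta$, and zero if there are none. Any interval with $\int\omega\le\log2$ is a valid stage.

By (3.4), $\omega\le2n$. Since $\log P+tC\in\mathcal S$, we also have $tMC=-M\log P$. Using $\log(1/P_f)\le\log(n/\delta)+\delta/(nP_f)$, we get for $P_e\ge\delta$

$$t|(MC)_e|\le2n\log\frac n\delta+\sum_f\frac{P_f}{\delta}\cdot\frac{\delta}{nP_f}\le2n\log\frac n\delta+n. \tag{4.1}$$

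Therefore

$$\omega(t)\le\frac{3n\log(n/\delta)}{\max\{1,t\}}. \tag{4.2}$$

As $3/5<\log2$, this proves the claim about Algorithm 1.

For the second claim, (3.2) and (3.4) give

$$\omega(t)\le\sum_f\bar C_f\min\{1,\ n^2e^{-t\bar C_f/n}/\delta\}. \tag{4.3}$$

Each nonzero term has integral $n(1+\log(n^2/\delta))$ over $[0,\infty)$. There are at most $n^2$ terms. □

## 4.4 Relative accuracy: lower bound

Let $n$ be large and $\delta\le n^{-30}$. Put

$$m=\lfloor n/6\rfloor,\qquad\theta=\delta^{1/10}\le n^{-3},\qquad W=\log(1/\theta),\qquad h=mW.$$

We build a graph $G$. Its edges of cost zero receive positive weights, and the mass of a node is the sum of the weights on its edges.

The base is a *ladder* with columns $L_0,\dots,L_m$. For $1\le k\le m$, one row is joined to $L_{k-1}$ with weight $\theta$ and to $L_k$ with weight $1$. Both edges have cost zero.

Seven layers are placed on the ladder. In the table, $0\le i,j<m$ and $1\le k\le m$, and an arrow lists the *input edges* of a node. An edge labelled $[p]$ has cost $100^{-p}$. An unlabelled input edge in layer $\ell$ has cost zero and weight $\theta^{\ell+1}$.

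| Layer | Type | Nodes and inputs |
|---|---|---|
| 1 | rows | $F\leftarrow L_0$; $\quad J\leftarrow L_m$; $\quad D_j\leftarrow L_0,\ L_m[2jm]$ |
| 2 | columns | $F'\leftarrow F$; $\quad U_j\leftarrow J,\ F[2jm]$; $\quad A_i\leftarrow J$, all $D_j[2jm+2i]$ |
| 3 | rows | $A_i'\leftarrow A_i$; $\quad B_i\leftarrow F'$, all $U_j[2jm+2i+1]$ |
| 4 | columns | $X_i\leftarrow A_i',\ B_i$ |
| 5 | row | $X\leftarrow$ all $X_i$ |
| 6 | column | $Y\leftarrow X$ |
| 7 | rows | $S_k\leftarrow Y,\ L_k$ |

All pairs outside $G$ have cost $1$. There are $5m+3\le n$ rows and $4m+3$ columns. The total mass is at most $2m$, so every normalized mass is at least $\theta^8/m\ge\delta$. The weights form a plan of cost zero with connected support. Hence $G$ is admissible and Lemma 3.1 applies to $Z=tC$.

We first study $P^G[tC]$. Define potentials by $\pi_j=\log b_j$ on columns and $\pi_i=-\log a_i$ on rows, with $\pi(L_0)=0$.

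**Lemma 4.2.** *For all $t$ and $k$ we have $|\pi(L_k)-kW|\le0.1$. At time $s_q=100^qh$, for an integer $0\le q<2m^2$, we have $\pi(Y)\ge0.9h$ if $q$ is even and $\pi(Y)\le0.1h$ if $q$ is odd.*

*Proof:* The total mass of layer $\ell$ is $O(m\theta^{\ell+1})$. The ladder is a path, so its flows are determined by what layers 1 and 7 send to its columns. These flows thus differ from their weights by $O(m\theta^2)$. Consequently $\pi(L_k)-\pi(L_{k-1})=W+O(m\theta)$. Summing gives the first claim, because $m^2\theta\le1/n$.

A node in layer $\ell\le6$ has mass at least $\theta^{\ell+1}$. It exchanges only $O(m\theta^{\ell+2})$ with the next layer. The total flow $f$ on its input edges therefore lies in $[\theta^8,1]$. It has at most $m+1\le e^W$ inputs, and $f=\sum e^{\pi_j-\pi_i-tC_{ij}}$ over these edges. Taking logarithms gives, with an error of at most $9W$,

$$\pi_i\approx\max_{\text{inputs }j}(\pi_j-tC_{ij})\ \text{ for a row},\qquad\pi_j\approx\min_{\text{inputs }i}(\pi_i+tC_{ij})\ \text{ for a column}. \tag{4.4}$$

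At time $s_q$, call an edge *expired* if it has a label $p\le q$. Expired edges have $tC_{ij}\ge h$, and the other edges of $G$ have $tC_{ij}\le h/100$.

Give $L_0$ the Boolean value $0$ and $L_m$ the value $1$. In layers 1 to 6, give each row the OR of its unexpired inputs and each column their AND. Suppose for a moment that every input potential in (4.4) were exactly $h$ times its Boolean value. Expired edges could then be ignored, because every node has an input of cost zero. The right side would be within $h/100$ of $h$ times the value of the node.

Maxima and minima do not amplify errors. By induction over the layers, $\pi(Y)$ differs from $h$ times its Boolean value by at most $0.1+6(h/100+9W)$. This is at most $0.1h$ for large $m$.

It remains to evaluate the circuit. We have $D_j=0$ and $U_j=1$ if $q\ge2jm$, and the opposite values otherwise. With $\bar q=q\bmod2m$, it follows that

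$$A_i=0\iff\bar q<2i,\qquad B_i=1\iff\bar q\le2i.$$

Hence $X_i=1$ exactly when $\bar q=2i$, and $Y=1$ exactly when $q$ is even. □

**Lemma 4.3.** *If $T\ge(n\log(1/\delta))^2$, every schedule satisfying (2.2) on this instance has $\Omega(nK\log(1/\delta))$ stages.*

*Proof:* Consider an interval $[s_q,s_{q+1}]\subset[0,T]$ with $2\le q\le2m^2-2$. Since $T\ge h^2$, there are $\Omega(K)$ such intervals. On each of them $t\ge2n\log(1/\delta)$. By (3.3), $P(t)$ is then within $2n^5\delta^2\le\delta/10$ of the normalized $P^G[tC]$.

By Lemma 4.2 and continuity, $\pi(Y)$ crosses all of $[0.1h,0.9h]$. For each integer $k\in[0.2m,0.8m]$, take the first times in the interval at which $\pi(Y)$ equals $(k-1)W+1$ and $kW-1$. These pairs of times bound subintervals with disjoint interiors.

Let $\mu\ge\theta^8/m$ be the normalized mass of $S_k$. Then

$$P^G[tC]_{S_k,Y}=\frac{\mu}{1+e^{\pi(L_k)-\pi(Y)}}. \tag{4.5}$$

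At both ends of the $k$-th subinterval this is at least $\mu\theta/2\ge2\delta$. Its two values differ by a factor of at least $e^{W-2.5}$. The corresponding values of $P(t)$ thus exceed $\delta$ and differ by a factor of at least $e^{W-3}$.

One stage allows only a factor $2$, so the subinterval has at least $W-4$ schedule points in its interior. Summing over $k$ and $q$ gives $\Omega(KmW)$ points. □

## 4.5 Additive accuracy: upper bound

**Lemma 4.4.** *Let $n,T\ge3$. The length of every path on $[0,T]$ is at most $1+\sqrt{\log n\log T}$, and it is $O(n\log n)$. Moreover, $N_{\rm add}\le1+\min\{\mathcal L/\delta,\ 2\log n/\delta^2\}$.*

*Proof:* Put $v^2=\sum_eP_e(MC)_e^2$. Cauchy–Schwarz gives $\|\dot P\|_1\le v$, and $v\le1$ because $M$ is an orthogonal projection. Lemma 3.2 gives

$$\frac d{dt}\langle C,P\rangle=-v^2,\qquad\frac d{dt}H(P)=-tv^2.$$

In particular $\int_0^\infty tv^2\,dt\le\log n$. For any measurable set of times $I$, Cauchy–Schwarz now yields

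$$\int_I\|\dot P\|_1\,dt\le\Big(\log n\int_I\frac{dt}t\Big)^{1/2}. \tag{4.6}$$

Taking $I=[1,T]$ proves the first bound.

Next let $I$ be the set of times at which $t\bar C_f\in[n^{-3},6n\log n]$ for some entry $f$. Then $\int_Idt/t=O(n^2\log n)$, so $I$ contributes $O(n\log n)$ to the length. By (3.4),

$$\|\dot P\|_1\le\sum_f\bar C_f\sum_eP_e|M_{ef}|\le2n\sum_fP_f\bar C_f. \tag{4.7}$$

Outside $I$, use $P_f\le1$ when $t\bar C_f<n^{-3}$, and use (3.2) when $t\bar C_f>6n\log n$. Each term $P_f\bar C_f$ then has integral at most $2n^{-3}$. The remaining length is at most $4$.

Cutting the path into pieces of length $\delta$ gives the first bound on $N_{\rm add}$. For the second, let $s\le t$. By Pinsker's inequality and (3.1),

$$\tfrac12\|P(t)-P(s)\|_1^2\le KL(P(t)\|P(s))=H(P(s))-H(P(t))+s\langle C,P(t)-P(s)\rangle.$$

The last term is nonpositive. It therefore suffices to start a new stage whenever the entropy has dropped by $\delta^2/2$. □

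## 4.6 Additive accuracy: lower bound

In this construction all masses are integers, so the marginals can be made uniform. Fix $m\ge2$ and put

$$d=\lceil\log_2(16m)\rceil,\qquad\ell=(2m+1)d,\qquad g=3d.$$

*Arms.* Take columns $L_0,\dots,L_\ell$ and $R_0,\dots,R_\ell$, with $L_0=R_0$. In each arm, join every two consecutive columns through a row of mass $300$. The columns have mass $300$, except that $L_0$ and $R_\ell$ have mass $200$ and $L_\ell$ has mass $201$. For $1\le k\le2m+1$, *port* $k$ is $L_{kd}$ if $k$ is odd and $R_{kd}$ if $k$ is even.

*Sources.* Take a hub row of mass $1$. Attach to it $m$ disjoint paths, called sources. Each has $g$ columns and $g$ rows of mass $1$, and ends in a row. Join this last row to every port.

Call the resulting graph $G_0$. Its total mass is

$$n_0=600\ell+mg+1\in[1200md,\ 1600md]. \tag{4.8}$$

We delete edges in rounds $k=2m+1,2m-1,\dots,3$. In round $k$, for $i=1,\dots,m$ in turn, we disconnect source $i$ first from port $k$ and then from port $k-1$. This gives graphs $G_0\supset G_1\supset\dots\supset G_{2m^2}$.

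The plans on these graphs are easy to describe. If the hub sends $f_i$ into source $i$, the flows along that source alternate between $f_i$ and $1-f_i$, and $f_i$ reaches the ports. Let $x_j$ be the mass that the sources send to $R_j,\dots,R_\ell$. Let $1-x_j'$ be the mass that they send to $L_j,\dots,L_\ell$. The marginals force the $j$-th row of each arm to send

$$(100+x_j,\ 200-x_j)\text{ to }(R_{j-1},R_j),\qquad(100-x_j',\ 200+x_j')\text{ to }(L_{j-1},L_j). \tag{4.9}$$

Any positive $f_i$ with sum $1$, split positively among the available ports, give a plan that is positive on all edges. So each $G_q$ is admissible. Let $Q^q=P^{G_q}[0]$, unnormalized.

**Lemma 4.5.** *If deletion $q$ belongs to round $k$, then $\|Q^q-Q^{q-1}\|_1\ge(k-1)d/(4m)$.*

*Proof:* Consider any graph in round $k$, including the first and the last. By (3.1) and (4.9),

$$1-0.03x_j\le\log_2\frac{b(R_j)}{b(R_{j-1})}\le1\le\log_2\frac{b(L_j)}{b(L_{j-1})}\le1+0.03x_j'. \tag{4.10}$$

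Let $\beta_p$ be the scaling factor $b$ of port $p$. For odd $p$ and $p'<p$, (4.10) gives $\beta_{p'}\le2^{-(p-p')d}\beta_p$. Hence

$$\sum_{p'<p}\beta_{p'}\le\frac{\beta_p}{8m}\qquad(p\text{ odd}). \tag{4.11}$$

A source divides its flow among its available ports in proportion to the $\beta_p$. If its highest port is odd, at most a fraction $1/(8m)$ of its flow goes elsewhere.

We next show that the sources carry comparable flows. Let $\Sigma_i$ be the sum of the $\beta_p$ over the ports available to source $i$. Multiplying the flow ratios at its $g$ rows gives

$$a_{\rm hub}\Sigma_i=f_i\Big(\frac{f_i}{1-f_i}\Big)^g. \tag{4.12}$$

By (4.10) and (4.11),

$$\beta_{k-2}\le\Sigma_i\le2\beta_k\le2^{1+2.06d}\beta_{k-2}\le2^g\beta_{k-2}.$$

If $f_i>2f_{i'}$, then (4.12) would give $\Sigma_i>2^g\Sigma_{i'}$, which is impossible. Therefore $1/(2m)\le f_i\le2/m$ for all $i$.

After an even number of deletions, the highest port of every source is odd. Then $x_j\le1/(8m)$ for all $j$.

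After an odd number, one source $i$ has highest port $k-1$, and each of the others has highest port $k$ or $k-2$. All but $3/m$ of the source mass therefore goes to ports $k$ and $k-2$. So $x_j\le3/m$ for all $j$, and $x_j'\le3/m$ for $j\le(k-2)d$. Summing (4.10) along both arms gives

$$\log_2\frac{\beta_{k-1}}{\beta_{k-2}}\ge d-(2k-3)d\,\frac{0.09}m\ge0.64d\ge1.$$

Thus $\Sigma_i\le\beta_{k-1}+2\beta_{k-2}\le2\beta_{k-1}$, and source $i$ sends at least $1/(4m)$ to port $k-1$. It follows that $x_j\ge1/(4m)$ for all $j\le(k-1)d$.

Comparing the two cases in (4.9), each deletion changes $2(k-1)d$ entries by at least $1/(8m)$. □

We now turn the deletions into a single cost matrix.

**Lemma 4.6.** *There is an absolute constant $c_0>0$ with the following property. For each $m\ge2$, some instance with uniform marginals and size $O(m\log m)$ has $m^2$ time intervals with disjoint interiors, each with endpoint plans at distance at least $c_0/m$ in $\ell_1$. All these intervals end by time $\exp(O(m^2\log m))$.*

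*Proof:* Let $\lambda\ge n_0^3$. Give cost $\lambda^{-2q}$ to the edge removed by deletion $q$, cost $0$ to the edges never removed, and cost $1$ to the pairs outside $G_0$. Split the nodes into unit copies and normalize.

At time $s_q=\lambda^{2q+1}$, the matrix $Z=s_qC$ is at least $\lambda$ outside $G_q$ and at most $1/\lambda$ on $G_q$. For $P=P^{G_q}[Z]$ and $P'=P^{G_q}[0]$, Pinsker's inequality gives

$$\|P-P'\|_1^2\le\langle P-P',\log P-\log P'\rangle=-\langle P-P',Z\rangle\le\|P-P'\|_1/\lambda,$$

where the sums run over $G_q$. Together with (3.3),

$$\|P(s_q)-Q^q/n_0\|_1\le1/\lambda+2n_0^5e^{-\lambda/n_0}\le2/\lambda. \tag{4.13}$$

At least $m^2$ deletions belong to rounds with $k>m$. For these, Lemma 4.5 and (4.8) give

$$\|P(s_q)-P(s_{q-1})\|_1\ge\frac d{4n_0}-\frac4\lambda\ge\frac1{8000m}.$$

Taking $\lambda=n_0^3$ gives the bound on the times. □

## 4.7 Summary

**Theorem 4.7.** *Let $n$ and $T\le\infty$ exceed a sufficiently large absolute constant, and let $K=\min\{\log T,n^2\}$. The following hold with absolute implied constants.*

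*(a) If $\delta\le n^{-30}$ and $T\ge(n\log(1/\delta))^2$, then*

$$N_{\rm rel}=\Theta\big(nK\log(1/\delta)\big).$$

*The lower bound holds with all masses at least $\delta$. Algorithm 1 attains the upper bound when $\log T\le n^2$.*

*(b) The worst-case length satisfies $\Omega(\sqrt K/\log n)\le\mathcal L\le O(\sqrt K\log n)$.*

*(c) If $\delta$ is below a sufficiently small absolute constant and $N^*=\min\{\sqrt K/\delta,\ 1/\delta^2\}$, then*

$$\Omega(N^*/\log n)\le N_{\rm add}\le O(N^*\log n).$$

*The lower bounds in (b) and (c) hold with uniform marginals.*

*Proof:*

1. Part (a) is Lemmas 4.1 and 4.3, since $\log(n/\delta)=\Theta(\log(1/\delta))$ in this range.
2. The upper bounds in (b) and (c) follow from Lemma 4.4.
3. Take the largest $m$ for which the instance of Lemma 4.6 has size at most $n$ and its intervals lie in $[0,T]$. Then $m\ge2$ and
$$m=\Omega\big(\min\{n/\log n,\ \sqrt{\log T/\log n}\}\big)=\Omega(\sqrt K/\log n).$$
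The length of its path is at least $c_0m$, which proves (b).
4. For (c), apply Lemma 4.6 with $m'=\min\{m,\lfloor c_0/(2\delta)\rfloor\}\ge2$. Each interval moves the plan by at least $c_0/m'\ge2\delta$. It therefore has at least $c_0/(2m'\delta)$ schedule points in its interior. There are $m'^2$ intervals, so $N_{\rm add}\ge c_0m'/(2\delta)$. □

# 5 The evolution of a single entry

## 5.1 Small entries can return

**Theorem 5.1.** *For infinitely many $n$, there is an instance with uniform marginals in which an entry falls below $2^{-n/1000}$ and later exceeds $n^{-2}$. Hence Assumption 4.12 of [11] fails for every threshold between these two values.*

*Proof:* Use the instance of Lemma 4.6, with $n=n_0$, and consider the edge from the first source to port $1$. In $Q^0$ its flow is at most $\beta_1/\beta_{2m+1}\le2^{-2md}<2^{-n/1000}$. In the last graph only port $1$ remains, and by symmetry the flow is $1/m$. After splitting and normalizing, this final value is $1/(300mn)>n^{-2}$. By (4.13), both strict inequalities hold on the path once $\lambda$ is large enough. □

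## 5.2 Exponentially many modes

**Theorem 5.2.** *Let $k\ge1$ and $n=7k+5$. There are two sets of $n$ points in the plane such that, for uniform marginals and squared Euclidean cost, some entry of $P(t)$ crosses the level $1/(4n)$ at least $2^k$ times. In particular, it has at least $2^{k-1}-1$ local maxima.*

*Proof:* We first work with $P^G[tC]$ on a graph, allowing real costs. Every edge has a weight, and the mass of a node is the sum of its edge weights. The graph has two distinguished columns $p,q$, and its *signal* is $\log(b_p/b_q)$.

Start with one row joined to $p_0$ by an edge of weight $1$ and cost $1$, and to $q_0$ by an edge of weight $2$ and cost $0$. The signal is $t-\log2$, which changes sign once.

*Doubling the sign changes.* Take a graph with plan $P^\circ$ and signal $y^\circ$. Add two columns $p',q'$ and three rows, with neighbour sets

$$\{p,q,p'\},\qquad\{p,q'\},\qquad\{q,q'\}.$$

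The seven new edges have weight $1$. The edge at $p'$ has cost $-\kappa$, and the others have cost zero. Since $p'$ is a leaf, the new plan $P$ does not depend on $\kappa$. Neither does $y=\log(b_p/b_q)$, computed in the new graph.

The marginal equations at the new nodes give

$$b_{p'}=e^{-\kappa t}\,\frac{b_p+b_q}2,\qquad b_{q'}=\sqrt{b_pb_q}.$$

The signal at the new distinguished columns $p',q'$ is therefore

$$y'(t)=\log\cosh\big(y(t)/2\big)-\kappa t. \tag{5.1}$$

We claim that $y$ and $y^\circ$ have the same sign. The new rows send $2+x$ to $p$ and $2-x$ to $q$, where $x=\tanh(y/2)+\tanh(y/4)$ has the sign of $y$. Summing over the old edges and using (3.1),

$$0\le\langle P-P^\circ,\log P-\log P^\circ\rangle=x\,(y^\circ-y). \tag{5.2}$$

If $y>0$, then $y^\circ\ge y$. If $y<0$, then $y^\circ\le y$. If $y=0$, then (5.2) forces $P=P^\circ$ on the old edges, so $y^\circ=0$. This proves the claim.

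Suppose that $y^\circ$ alternates strictly in sign at $N+1$ positive times. It then vanishes at $N$ times in between. The first term of (5.1) is positive at the former times and zero at the latter. For small $\kappa>0$, the signal $y'$ therefore alternates strictly at $2N+1$ times.

Repeat this step $k$ times, creating columns $p_1,q_1,\dots,p_k,q_k$. Then add one last row, joined to $p_k$ and $q_k$ with weights $1$ and costs $0$. It sends $1+\tanh(y/2)$ to $p_k$, where $y$ is now the signal of the final graph. Equation (5.2) applies again, with $x=\tanh(y/2)$. So this flow is alternately above and below $1$ at $2^k+1$ positive times.

The total mass is $3+7k+2=n$, and both ends of this edge have mass $2$. After splitting and normalizing, the level $1$ becomes $1/(4n)$.

*Placing the columns in the plane.* Start with a triangle formed by $p_0,q_0$ and an auxiliary point, and call it free. At step $j$, do the following:

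1. Subdivide the free triangle by inserting $q_j$.
2. Subdivide the triangle $p_{j-1}q_{j-1}q_j$ by inserting $p_j$.
3. Declare $p_jq_jp_{j-1}$ to be the free triangle.

In the final triangulation, the neighbour set of every row is an edge or a triangular face. Give each inserted point a height slightly below the lifted triangle that it subdivides. The lifted triangulation is then the lower convex hull of the lifted points.

Write $z_j\in\mathbb R^2$ and $\psi_j$ for the position and height of column $j$. For each row $i$, a supporting plane of its face gives $\bar x_i\in\mathbb R^2$ and $\phi_i\in\mathbb R$ such that

$$\Delta_{ij}=\psi_j-2\langle\bar x_i,z_j\rangle-\phi_i\ge0,$$

with equality exactly on the edges of $G$.

*Placing the rows.* The neighbours of row $i$ are affinely independent. We can thus choose $\xi_i,\chi_i$ so that $C'_{ij}=\chi_i-2\langle\xi_i,z_j\rangle$ agrees with the prescribed cost on $G$. Place row $i$ at $x_i=\rho\bar x_i+\xi_i$. Up to an element of $\mathcal S$, the cost $\|x_i-z_j\|^2$ equals $\rho\Delta_{ij}+C'_{ij}$.

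Fix $t>0$ and let $\rho\to\infty$. Comparing the objective (2.1) with its value at $P^G[tC']$ shows that the mass outside $G$ tends to zero. It also shows that every limit point minimizes the objective on $G$. Hence the plan converges to $P^G[tC']$.

Only finitely many strict inequalities are needed, so they all hold for large $\rho$. They also survive a small perturbation that makes the copies of each point distinct. Finally, shrinking the configuration puts the costs in $[0,1]$ and only rescales $t$. □

The theorem makes no claim about the size of these oscillations. By Lemma 4.4, most of them are exponentially small.

# 6 Conclusion

In the range of Theorem 4.7(a), tracking the regularized plan to relative accuracy takes $\Theta(n\log(1/\delta)\min\{\log T,n^2\})$ temperatures. Adapting the schedule to the instance gains only a constant factor over Algorithm 1, in the worst case, until $\log T$ reaches $n^2$. In $\ell_1$, the whole path has worst-case length $\widetilde\Theta(n)$, and the upper bound holds for all costs and marginals. The threshold and unimodality conjectures of [11] are both false, already for uniform marginals.

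Three questions remain open here. The first is the exact power of $\log n$ in the length. The second is the value of $N_{\rm rel}$ for uniform marginals, since our matching instance uses unequal masses. The third is whether the lower bounds of Section 4 survive for squared Euclidean cost in a fixed dimension, as the oscillations of Theorem 5.2 do.
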